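# Optimal Excess Risk of Learning a Misspecified ReLU Neuron in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ReLU regression with arbitrary labels. Polynomial-time algorithms for this problem, including GLM-tron, are known to come within a constant factor of the optimal risk $\mathrm{OPT}$. We show that for Gaussian features and a neuron of constant norm, the best risk attainable in polynomial time is $\mathrm{OPT}+\Theta(\mathrm{OPT}^2)$. A one-pass variant of stochastic gradient descent (SGD) attains this risk with dimension-free bias and variance errors. Plain SGD attains it too, at a slower rate, under every centered log-concave distribution, whereas GLM-tron can stall at $2\,\mathrm{OPT}$. No efficient statistical query algorithm has excess risk $o(\mathrm{OPT}^2)$, and under a worst-case lattice assumption no polynomial-time algorithm improves the exponent $2$. We also find the optimal exponent under weaker anti-concentration, and give matching bounds on the gain from additional running time.

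## 1 Introduction

A single ReLU neuron is the simplest model in which one can ask how well gradient methods fit a non-convex loss. Wu et al. (2023) developed a dimension-free theory for it. They proved sharp risk bounds for GLM-tron when the model is well-specified, and a constant-factor approximation when it is not. They also gave evidence that GLM-tron may be preferable to SGD.

Under misspecification, a constant-factor guarantee allows an excess risk as large as the optimal risk, however many samples are available. Driving the excess risk to zero is computationally hard (Goel et al., 2019; Diakonikolas et al., 2023). This leaves two questions. What is the smallest excess risk that an efficient algorithm can guarantee, and does a gradient method attain it? We answer both.

**Misspecified ReLU Regression.** Let $f_w(x)=\mathrm{ReLU}(x^\top w)$ for $x,w\in\mathbb R^d$, and define
$$\mathcal R(f)=\mathbb E(f(x)-y)^2,\qquad \mathrm{OPT}=\min_w\mathcal R(f_w),\qquad \Delta(f)=\mathcal R(f)-\mathrm{OPT}.$$
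We write $\mathcal R(w)$ and $\Delta(w)$ when $f=f_w$. Let $\chi_w(x)$ equal $1$, $1/2$ or $0$ according as $x^\top w$ is positive, zero or negative. We call $\chi_w$ the *gate* of $w$. On i.i.d. samples $(x_t,y_t)$, the two standard updates are
$$w_t=w_{t-1}-\gamma\,\chi_{w_{t-1}}(x_t)\,(f_{w_{t-1}}(x_t)-y_t)\,x_t,\tag{SGD}$$
$$w_t=w_{t-1}-\gamma\,(f_{w_{t-1}}(x_t)-y_t)\,x_t.\tag{GLM-tron}$$

We also study *lazy-gate SGD*, which refreshes the gate only a few times. Given $N\ge100$ samples, let $S=\lceil\log_2\log_2N\rceil+1$, $n=\lfloor N/(2S)\rfloor$ and $v_0=0$. Stage $j=1,\dots,S$ starts at $w_0=0$ and uses $2n$ fresh samples to compute
$$w_t=w_{t-1}-\gamma\,\chi_{v_{j-1}}(x_t)\,(x_t^\top w_{t-1}-y_t)\,x_t,\qquad v_j=\frac1n\sum_{t=n+1}^{2n}w_t.\tag{Lazy}$$
The output is $v_S$. The following summary takes the best neuron to have constant norm.

**Contribution 1 (Risk Bounds).** For symmetric log-concave features with any covariance, lazy-gate SGD has risk $\mathrm{OPT}+O(\mathrm{OPT}^2)$ plus dimension-free bias and variance errors. More generally, anti-concentration with exponent $\beta\in(0,1]$ gives excess risk $O(\mathrm{OPT}^{2/(2-\beta)})$. The algorithm does not need to know $\mathrm{OPT}$ or $\beta$.

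**Contribution 2 (Computational Limits).** The exponent $2/(2-\beta)$ is optimal for polynomial-time algorithms under a lattice assumption, for every $\beta\in[0,1]$. For Gaussian features, time $d^{O(k)}$ reduces the cost of misspecification by a factor $k^3$, and this is optimal for statistical query (SQ) algorithms.

**Contribution 3 (Comparison with SGD).** Plain SGD from a random direction reaches $\mathrm{OPT}+O(\mathrm{OPT}^2)$ with constant probability, without any symmetry assumption. GLM-tron can have risk $2\,\mathrm{OPT}$ on Gaussian data. The derivative that GLM-tron discards therefore improves the order of the excess risk.

**Contribution 4 (Techniques).** A neuron differs from its linearization only on a thin wedge around its kink. The upper bounds show that misspecification can exploit nothing else. The lower bounds hide a hard problem inside that wedge.

**Paper Organization.** Sections 2 and 3 cover earlier work and the assumptions. Sections 4–6 state the results, Section 7 explains the ideas, and Section 8 concludes. The appendices contain the proofs.

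## 2 Related Work

**ReLU Regression.** Goel et al. (2019) obtained risk $O(\mathrm{OPT}^{2/3})$ for Gaussian features, and Frei et al. (2020) obtained $O(\mathrm{OPT}^{1/2})$ for gradient descent. Diakonikolas et al. (2020) gave a constant-factor approximation for log-concave features. Later work extended constant-factor guarantees to other distributions and activations, and to biased neurons (Diakonikolas et al., 2022; Awasthi et al., 2023; Wang et al., 2023; Guo & Vijayaraghavan, 2024; Zarifis et al., 2025). We consider only unbiased ReLUs.

The closest result is the approximation scheme of Diakonikolas et al. (2020). It returns an improper predictor with risk $(1+\eta)\mathrm{OPT}+\varepsilon$, in time whose dependence on the dimension is $d^{\mathrm{poly}(1/\eta)}$. Starting from a constant-factor solution, it fits a linear function on the active side and a polynomial near the kink. Our algorithms share these ideas. To guarantee $\mathrm{OPT}+O(\mathrm{OPT}^2)$, that scheme takes time $d^{\mathrm{poly}(1/\mathrm{OPT})}$. To our knowledge, no fixed polynomial-time bound was known to give an approximation ratio tending to one with $\mathrm{OPT}$.

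Risk $\mathrm{OPT}+\varepsilon$ is hard to attain for SQ algorithms (Goel et al., 2020; Diakonikolas et al., 2021) and under lattice assumptions (Diakonikolas et al., 2023). We use the duality method of Diakonikolas et al. (2021) and the continuous learning with errors problem of Bruna et al. (2021), which Song et al. (2021) and Li et al. (2024) applied to neural models. The new step is to localize these constructions, which gives the dependence on $\mathrm{OPT}$.

**GLM-Tron and SGD.** GLM-tron is due to Kalai & Sastry (2009) and Kakade et al. (2011). Our bias and variance terms have the form found by Zou et al. (2021) for linear regression and by Wu et al. (2023) for GLM-tron. Refitting with a frozen gate is a Gauss–Newton step, similar to alternating minimization for phase retrieval (Netrapalli et al., 2013). Our analysis of plain SGD uses a one-point convexity inequality of Yehudai & Shamir (2020).

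## 3 Preliminaries

Let $H=\mathbb E[xx^\top]$ be invertible, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The dimension $d$ may exceed $N$. Write $\|w\|_H^2=w^\top Hw$, and let $\theta(v,w)\in[0,\pi]$ be the angle between $H^{1/2}v$ and $H^{1/2}w$.

**Assumption 3.1 (Features).** There are constants $\alpha,K\ge1$ and $\beta\in[0,1]$ such that:

- **(A)** $x$ and $-x$ have the same law.
- **(B)** $\mathbb E(x^\top a)^4\le\alpha\|a\|_H^4$ for all $a$.
- **(C)** Hyperplanes through the origin have probability zero, and for all nonzero $v,w$,
$$\mathbb E\big[xx^\top\mathbf 1\{\chi_v(x)\ne\chi_w(x)\}\big]\preceq K\,\theta(v,w)^\beta H.$$

Parts (A) and (B) correspond to the symmetry and hypercontractivity conditions of Wu et al. (2023). The inequality in (C) is automatic when $\beta=0$. Every centered log-concave law satisfies (B) and (C) with $\beta=1$ and absolute constants (Appendix A).

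The next condition is the noise assumption of Wu et al. (2023). Under (B), it holds whenever $y$ has a finite fourth moment.

**Assumption 3.2 (Labels).** We have $\mathbb Ey^2<\infty$, and a minimizer $w_*$ of $\mathcal R$ satisfies
$$\mathbb E\big[(y-f_{w_*}(x))^2xx^\top\big]\preceq\sigma^2H.$$

**Notation.** We assume $w_*\ne0$, and set $f_*=f_{w_*}$ and $B=\|w_*\|_H$. Let
$$m(x)=\mathbb E[y\mid x],\qquad \xi=m-f_*,\qquad \zeta^2=\mathbb E\,\xi(x)^2.$$
Thus $\zeta^2\le\mathrm{OPT}$ is the part of $\mathrm{OPT}$ caused by misspecification. Define
$$q=\frac2{2-\beta},\qquad \Phi=\zeta^2\min\big\{1,(\zeta^2/B^2)^{q-1}\big\}.$$
For $\beta=1$ this is $\Phi=\min\{\zeta^2,\zeta^4/B^2\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm of a function. Unless stated otherwise, $\lesssim$ hides constants depending only on $\alpha,K,\beta$.

## 4 Misspecified ReLU Regression

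**Excess Risk Landscape.** The triangle inequality bounds the excess risk by a multiple of $\|w-w_*\|_H^2+\zeta^2$. Optimality of $w_*$ lets us replace $\zeta^2$ by $\Phi$.

**Lemma 4.1 (Excess risk landscape).** *Under Assumption 3.1(C) with $\beta>0$, we have $\mathbb E[\xi\chi_{w_*}x]=0$, and for every $w$,*
$$\Delta(w)\lesssim\|w-w_*\|_H^2+\Phi.$$

Define
$$N_{\rm eff}=N/S^2,\qquad D_{\rm eff}=\sum_i\min\{1,n^2\gamma^2\lambda_i^2\}.$$

**Theorem 4.2 (Risk bound for lazy-gate SGD).** *Suppose Assumptions 3.1 and 3.2 hold with $\beta>0$, and let $\gamma\le1/(8\alpha\operatorname{tr}H)$. Then*
$$\mathbb E\,\mathcal R(v_S)-\mathrm{OPT}\lesssim\Phi+\Big\|\big(I-\tfrac\gamma2H\big)^nw_*\Big\|_H^2+(\sigma^2+B^2)\frac{D_{\rm eff}}{N_{\rm eff}}+\frac{B^2}{N^2}.$$

Theorem 5.2 of Wu et al. (2023) has bias and variance terms of the same form, but has $O(\mathrm{OPT})$ in place of $\mathrm{OPT}+O(\Phi)$. Since $\Phi\le\mathrm{OPT}$, our bound always gives a constant-factor approximation. The factor tends to one as $\zeta/B\to0$.

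Substituting two standard spectra gives the following rates.

**Corollary 4.3.** *Let $x$ be symmetric and log-concave, with $B\asymp1$, $\sigma\lesssim1$ and $\gamma=1/(8\alpha\operatorname{tr}H)$.*

1. *If $\lambda_i=i^{-(1+p)}$ for a constant $p>0$ and $|w_*|\lesssim1$, then $\mathbb E\,\mathcal R(v_S)\le\mathrm{OPT}+O(\mathrm{OPT}^2)+\tilde O(N^{-p/(1+p)})$.*
2. *If $\lambda_1\lesssim\lambda_d$, then $N=\tilde O(d/\varepsilon)$ samples and $O(Nd)$ operations give $\mathbb E\,\mathcal R(v_S)\le\mathrm{OPT}+O(\mathrm{OPT}^2)+\varepsilon$.*

## 5 Computational Limits

In this section a learner may output any efficiently evaluable predictor. We first quantify the benefit of more time.

**Theorem 5.1 (Time and accuracy).** *Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $\mathbb Ey^4\le Y^4$ with $Y\ge1$. For every integer $k\ge1$ and $\varepsilon\in(0,1)$, an algorithm using $d^{O(k)}\mathrm{poly}(Y/\varepsilon)$ samples and time returns $\hat f$ such that, with probability at least $0.9$,*
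$$\Delta(\hat f)\lesssim\min\Big\{\frac{\zeta^2}{k^{3/2}},\ \frac{\zeta^4}{B^2k^3}\Big\}+\varepsilon.$$

In particular, a $(1+\eta)$-approximation needs only $k=O(\eta^{-2/3})$. For $Y\lesssim1$, risk $\mathrm{OPT}+\varepsilon$ takes time $d^{O(\varepsilon^{-2/3})}$. The standard analysis of polynomial regression gives $d^{O(\varepsilon^{-4/3})}$.

Call an instance *$\beta$-regular* if it satisfies Assumptions 3.1 and 3.2 with fixed, sufficiently large absolute constants $\alpha,K$, and
$$I/2\preceq H\preceq I,\qquad 1/2\le B\le2,\qquad \sigma\le1.$$
For $\beta>0$, Theorem 4.2 gives excess risk $O(\mathrm{OPT}^q)+\varepsilon$ on these instances in polynomial time.

**Theorem 5.2 (Optimality of the exponent).** *Fix $\beta\in[0,1]$ and $c,C>0$. Suppose a $\mathrm{poly}(d,1/\varepsilon)$-time learner achieves*
$$\Delta(\hat f)\le C\cdot\mathrm{OPT}^{q+c}+\varepsilon$$
*with probability $2/3$ on every $\beta$-regular instance. Then a polynomial-time quantum algorithm solves the worst-case lattice problem GapSVP within a polynomial factor. For $\beta=1$, it suffices that the learner succeed for standard Gaussian features.*

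The case $\beta=0$ shows that anti-concentration is necessary. Under the assumptions of Wu et al. (2023) alone, the exponent $1$ in their excess risk $O(\mathrm{OPT})$ cannot be improved.

An SQ algorithm accesses the distribution only by asking for expectations of functions with values in $[-1,1]$, which are answered up to a given tolerance. For these algorithms we obtain an unconditional and finer bound.

**Theorem 5.3 (SQ lower bound).** *For every integer $k\ge1$ there are $\delta_k,C_k>0$ with the following property. Fix $\delta\in(0,\delta_k]$ and let $d\to\infty$. For every SQ learner making at most $d^{k/8}$ queries of tolerance $d^{-k/8}$, there is a $1$-regular instance with features $\mathcal N(0,I_{d+1})$ and*
$$\zeta^2\lesssim k^{3/2}\delta,\qquad \mathrm{OPT}\le C_k\delta,$$
*and a valid oracle for it, on which $\Delta(\hat f)\ge\delta^2/2$ with probability $1-o(1)$.*

Thus no polynomial SQ budget guarantees excess risk $o(\mathrm{OPT}^2)$. A budget of $d^{\Theta(k)}$ leaves excess risk $\Omega(\zeta^4/k^3)$, matching Theorem 5.1. The dependence on $k$ is matched in terms of $\zeta$. We do not determine it in terms of $\mathrm{OPT}$, which also counts label noise.

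## 6 Comparing GLM-tron with SGD

The optimal order of excess risk is also reached by unmodified SGD.

**Theorem 6.1 (Risk bound for SGD).** *Let $x$ be centered and log-concave, and let Assumption 3.2 hold. Fix $r\in(0,r_0]$, where $r_0>0$ is an absolute constant. There are $c,C>0$, depending only on $r$, such that the following holds when $\zeta\le cB$. Run (SGD) from any $w_0$ with $\|w_0\|_H=rB$ and $\theta(w_0,w_*)\le\pi/2$, and put*
$$\bar w=\frac1N\sum_{t=0}^{N-1}w_t,\qquad \eta=\gamma\operatorname{tr}(H)\sqrt{1+\sigma^2/B^2}.$$
*Then there is an event $E$ of probability at least $1-CN\eta^{3/2}$ such that*
$$\mathbb E[\Delta(\bar w)\mathbf 1_E]\le C\Big(\frac{\zeta^4}{B^2}+\frac{|w_0-w_*|^2}{\gamma N}+\gamma(\sigma^2+B^2)\operatorname{tr}H\Big).$$

A symmetrically distributed initial direction meets the angle condition with probability at least $1/2$. Taking $\eta$ to be a small multiple of $N^{-2/3}$ gives a dimension-free error of order $N^{-1/3}$ above $\zeta^4/B^2$. When $\zeta>cB$, the zero predictor already has excess risk at most $B^2\lesssim\zeta^4/B^2$.

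**Proposition 6.2 (Suboptimality of GLM-tron).** *Let $x\sim\mathcal N(0,I_d)$ and $y=\mathrm{ReLU}(x_1)+\kappa\,\mathrm{ReLU}(-x_1)$ with $\kappa\in(0,1)$. Then $B=1$ and $\mathrm{OPT}=\kappa^2/2$. Run (GLM-tron) from zero for $2n$ steps with any $\gamma\le1/(24d)$. The average $\bar w$ of the last $n$ iterates satisfies*
$$\mathbb E\,\mathcal R(\bar w)\ge2\,\mathrm{OPT}-O\big(\sqrt{d/n}\big).$$

Wu et al. (2023) showed that GLM-tron is at least as good as SGD, up to constants, on a class of well-specified Bernoulli problems. On misspecified Gaussian problems the ordering of the limiting worst-case guarantees is reversed.

## 7 Proof Sketch

Take $\beta=1$ and $B=1$, and move a distance $\delta$ from $w_*$. The neuron changes by a gated linear function plus a remainder. The remainder has size $\delta$ on a wedge of probability $\delta$, so its $L^2$ norm is $\delta^{3/2}$. The residual $\xi$ is orthogonal to the gated linear function because $w_*$ is optimal. The risk therefore changes by about
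$$\delta^2\pm\zeta\delta^{3/2}.$$
Curvature dominates when $\delta\gg\zeta^2$. Local methods make progress down to that distance, where the excess risk is $\zeta^4$.

For lazy-gate SGD, each stage is a linear regression with covariance $H/2$. It maps an angular error $\theta$ to $O(\theta^2+\zeta\sqrt\theta)$ plus a statistical error.

For the lower bounds, we put label noise in a slab around the kink and correlate it with a hidden direction. Tilting the neuron in that direction lowers the risk, but finding the direction is hard. The part of the remainder that is invisible to polynomials of degree $k$ has norm $\delta^{3/2}k^{-3/4}$. Balancing $\delta^2$ against $\zeta\delta^{3/2}k^{-3/4}$ gives $\zeta^4/k^3$, in both the upper and the lower bound.

## 8 Conclusion

For Gaussian features, the price of polynomial time in ReLU regression is quadratic in the optimal risk, and SGD pays no more than this up to a constant factor. Refreshing the gate lazily combines this guarantee with the dimension-free errors of linear regression. It remains open to find the sharp finite-sample rate of plain SGD, and to extend the characterization to biased neurons and wider networks.

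## Appendix A: Geometry of the Risk

In Appendices A, B and D we divide $y$ by $B$ and whiten the features. Put $z=H^{-1/2}x$ and $u=H^{1/2}w$, so that $|u_*|=1$. We write $f_u$, $\chi_u$ and $\mathcal R(u)$ in these coordinates, and $\chi_*=\chi_{u_*}$. For nonzero $u,u'$,
$$\theta(u,u')\le\pi|u-u'|/|u|.\tag{1}$$
Indeed, if $|u-u'|<|u|$, the angle is acute and its sine is at most $|u-u'|/|u|$. Otherwise (1) is trivial.

### A.1 Log-concave features

We use the following facts (Lovász & Vempala, 2007; Klivans et al., 2009). Marginals of a centered isotropic log-concave law are again of this type. In dimension at most three, their densities are at most $Ce^{-c|z|}$ everywhere and at least $c$ on the ball of radius $c$, for absolute constants $c,C>0$.

The upper bound gives Assumption 3.1(B). For (C), take a unit vector $a$ and project onto a three-dimensional space containing $a,u,u'$. If $d<3$, first append independent Gaussian coordinates. The gates differ on two dihedral wedges of opening $\theta(u,u')$. Integrating $C|z|^2e^{-c|z|}$ over these wedges gives
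$$\mathbb E[(a^\top z)^2\mathbf 1\{\chi_u\ne\chi_{u'}\}]\lesssim\theta(u,u').$$

### A.2 Proof of Lemma 4.1

For $u\ne0$ and any $e$, let $\mathrm{rem}=f_{u+e}-f_u-\chi_u\,e^\top z$. It vanishes if $u+e=0$, and otherwise
$$|\mathrm{rem}|\le|e^\top z|\,\mathbf 1\{\chi_{u+e}\ne\chi_u\}.$$
By (C) and (1),
$$\|\mathrm{rem}\|_2\lesssim|e|\min\{1,(|e|/|u|)^{\beta/2}\}.\tag{2}$$
Let $G(u)=\mathbb E[(f_u-y)\chi_uz]$. Expanding the square gives
$$\mathcal R(u+e)-\mathcal R(u)=2G(u)^\top e+\|f_{u+e}-f_u\|_2^2+2\,\mathbb E[(f_u-m)\,\mathrm{rem}].\tag{3}$$
The last two terms are $o(|e|)$. Hence $G(u_*)=0$, which says $\mathbb E[\xi\chi_*z]=0$. At $u=u_*$, equations (2) and (3) now give
$$\Delta(u_*+e)\lesssim|e|^2+\zeta\min\{|e|,|e|^{1+\beta/2}\}\lesssim|e|^2+\min\{\zeta^2,\zeta^{2q}\},$$
by Young's inequality. $\square$

## Appendix B: Proof of Theorem 4.2

### B.1 One stage

Define
$$P=\frac1n\sum_{t=n+1}^{2n}\big(I-\tfrac\gamma2H\big)^t,\qquad \nu^2=4\sigma^2+4\alpha.$$
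Then $0\preceq P\preceq I$ and $|Pu_*|\le|(I-\frac\gamma2H)^nu_*|$.

**Lemma B.1.** *Let $\gamma\le1/(8\alpha\operatorname{tr}H)$, $u_0=0$ and $u_t=u_{t-1}-\gamma Hg_t$. Suppose that, given the past,*
$$\mathbb E g_t=\tfrac12(u_{t-1}-u^\circ),\qquad \mathbb E g_tg_t^\top\preceq(\nu^2+2\alpha|u_{t-1}|^2)I,$$
*where $u^\circ$ is fixed and $|u^\circ|^2\le2\nu^2$. Then*
$$\frac1n\sum_{t=n+1}^{2n}u_t=(I-P)u^\circ+Z,\qquad \mathbb E|Z|^2\lesssim\nu^2D_{\rm eff}/n.$$

*Proof.* Let $\tilde g_t$ be $g_t$ minus its conditional mean. Then
$$u_t=\big(I-(I-\tfrac\gamma2H)^t\big)u^\circ-\gamma\sum_{s\le t}(I-\tfrac\gamma2H)^{t-s}H\tilde g_s.$$
Let $U=\max_{t\le2n}\mathbb E|u_t|^2$, which is finite by induction. The $\tilde g_s$ are martingale differences with covariance at most $(\nu^2+2\alpha U)I$. Summing a geometric series in each eigendirection gives
$$U\le2\nu^2+2\gamma\operatorname{tr}(H)(\nu^2+2\alpha U)\le2\nu^2+\frac{\nu^2}{4\alpha}+\frac U2.$$
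So these covariances are at most $10\alpha\nu^2I$.

In the tail average, the matrix multiplying $\tilde g_s$ has $i$-th eigenvalue of magnitude at most $\min\{\gamma\lambda_i,2/n\}$. Therefore
$$\mathbb E|Z|^2\le10\alpha\nu^2\cdot2n\sum_i\min\{\gamma^2\lambda_i^2,4/n^2\}\lesssim\nu^2D_{\rm eff}/n.\qquad\square$$

Consider a stage with gate $\chi_v$, so that $g_t=\chi_v(z_t)(u_{t-1}^\top z_t-y_t)z_t$. Since $\chi_v(z)+\chi_v(-z)=1$, symmetry gives $\mathbb E[\chi_vzz^\top]=I/2$, also for $v=0$. The mean condition of the lemma thus holds with
$$u^\circ(v)=2\,\mathbb E[\chi_vyz].$$
Assumptions 3.1(B) and 3.2 give $\mathbb E[y^2zz^\top]\preceq(\nu^2/2)I$ and $\mathbb E[(u^\top z)^2zz^\top]\preceq\alpha|u|^2I$. These imply the other two conditions.

Writing the stage outputs in whitened coordinates, we obtain
$$v_j=(I-P)u^\circ(v_{j-1})+Z_j.$$
The statistical error $M=|Pu_*|+\max_j|Z_j|$ satisfies
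$$\mathbb EM^2\lesssim|Pu_*|^2+S\nu^2D_{\rm eff}/n\lesssim|Pu_*|^2+(1+\sigma^2)D_{\rm eff}/N_{\rm eff}.\tag{4}$$

### B.2 The effect of an inaccurate gate

Let $v$ be a unit vector at angle $\theta$ to $u_*$. Use $f_*=u_*^\top z+\mathrm{ReLU}(-u_*^\top z)$ and Lemma 4.1 to write
$$u^\circ(v)-u_*=2\,\mathbb E[\chi_v\,\mathrm{ReLU}(-u_*^\top z)\,z]+2\,\mathbb E[(\chi_v-\chi_*)\xi z].$$
Both integrands vanish unless $\chi_v\ne\chi_*$. On that event $|u_*^\top z|\le|(u_*-v)^\top z|$. Since $|u_*-v|\le\theta$, Cauchy–Schwarz and (C) give
$$|u^\circ(v)-u_*|\le2K(\theta^{1+\beta}+\zeta\theta^{\beta/2}).$$
Hence, whenever $v_j\ne0$ and $\theta_j=\theta(v_j,u_*)$,
$$|v_{j+1}-u_*|\le2K\big(\theta_j^{1+\beta}+\zeta\theta_j^{\beta/2}\big)+M.\tag{5}$$

In the first stage $u^\circ(0)=u_*/2+\mathbb E[\xi z]$. In every stage $|u^\circ(v)|\le2\|m\|_2\le2+2\zeta$. Therefore
$$|2v_1-u_*|\le2(\zeta+M),\qquad |v_S-u_*|\le3+2\zeta+M.\tag{6}$$

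### B.3 Solving the recursion

Put $\mu=\zeta+(M+1/N)^{1/q}$. Then $\zeta\le\mu$, $M\le\mu^q$ and $\mu\ge1/N$. Let $q_1=1$ and $q_{j+1}=1+\beta q_j/2$. This sequence increases to $q$, and
$$q-q_S\le2^{1-S}\le1/\log_2N.$$

Choose a constant $L\ge2\pi$ with $2K\sqrt L+2\le L/\pi$. Then choose $\mu_0\in(0,1/L]$ with $2KL^2\mu_0^{\beta/2}\le1$.

Suppose $\mu\le\mu_0$. We show by induction that $v_j\ne0$ and $\theta_j\le L\mu^{q_j}$. For $j=1$ this follows from (1), (6) and $\zeta+M\le\mu$. For the inductive step, note that $(1+\beta)q_j-q_{j+1}\ge\beta/2$. So (5) gives
$$|v_{j+1}-u_*|\le\big(2KL^2\mu^{\beta/2}+2K\sqrt L+1\big)\mu^{q_{j+1}}\le\frac L\pi\mu^{q_{j+1}}<1,$$
and (1) completes the step. As $\mu\ge1/N$, we conclude that $|v_S-u_*|\lesssim\mu^{q_S}\le2\mu^q$.

If instead $\mu>\mu_0$, then (6) gives $|v_S-u_*|\lesssim\mu^q$ directly. In both cases,
$$|v_S-u_*|\lesssim\zeta^q+M+1/N.$$
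For $\zeta\ge1$, (6) also gives $|v_S-u_*|\lesssim\zeta+M$. Thus $|v_S-u_*|^2\lesssim\Phi+M^2+N^{-2}$ always. Lemma 4.1 and (4) finish the proof. $\square$

## Appendix C: Computational Limits

Let $\varphi$ be the standard normal density and $h_j$ the orthonormal Hermite polynomials. For $s\sim\mathcal N(0,1)$ and $j\ge2$, Gaussian integration by parts gives
$$c_j(a):=\mathbb E[\mathrm{ReLU}(s+a)h_j(s)]=\varphi^{(j-2)}(a)/\sqrt{j!}.$$
Plancherel's theorem and Stirling's formula then give
$$\int c_j(a)^2\,da=\frac{\Gamma(j-3/2)}{2\pi\,j!}\asymp j^{-5/2},\qquad \sum_{j>k}c_j(0)^2\asymp k^{-3/2}\quad(k\ge1).\tag{7}$$

### C.1 Proof of Theorem 5.1

**The algorithm.** Let $\varepsilon'=\varepsilon/Y$ and $k'=k+k_0$, where $k_0$ is a large absolute constant. Note that $\zeta,B\lesssim Y$.

First estimate $2\mathbb E[yx]$ by a vector $v$ with error at most $\varepsilon'$. Write $x=(x_0,x')$, where $x_0$ is the coordinate along $v$. If $v=0$, use any direction. Let $\Pi$ be the orthogonal projection onto the Hermite products of degree at most $J$ in $x_0$ and total degree at most $k'$ in $x'$. Here $J=\mathrm{poly}(Y/\varepsilon)$ is chosen so that $YJ^{-3/4}\le\varepsilon'$.

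Estimate the coefficients of $\Pi m$ by fresh sample averages, with $y$ clipped to $[-Y^2/\varepsilon',Y^2/\varepsilon']$, and call the result $\hat f$. Clipping changes $y$ by at most $\varepsilon'$ in $L^2$. By orthonormality and Markov's inequality, $d^{O(k)}\mathrm{poly}(Y/\varepsilon)$ samples ensure, with probability $0.9$, both the accuracy of $v$ and $\|\hat f-\Pi m\|_2\le2\varepsilon'$.

**Approximation.** Let $\delta=|v-w_*|$, and let $\theta$ be the angle between the chosen direction and $w_*$. By (1), $B\theta\le\pi\delta$, which also holds if $v=0$. Let $a_0$ be the norm of the part of $f_*$ of degree greater than $k'$ in $x'$.

For $0<\theta\le\pi/4$, write $f_*=B\sin\theta\cdot\mathrm{ReLU}(s+x_0\cot\theta)$, where $s$ is a unit linear form in $x'$. By (7),
$$a_0^2=B^2\sin^2\theta\sum_{j>k'}\mathbb E\,c_j(x_0\cot\theta)^2\lesssim B^2\theta^3k'^{-3/2}.$$
The same bound is trivial for $\theta=0$. For $\theta>\pi/4$ it follows by truncating $f_*$ at total degree $k'$. Hence
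$$a_0\lesssim k'^{-3/4}\,\delta\min\{1,\sqrt{\delta/B}\}.\tag{8}$$
Also by (7), $\|(I-\Pi)f_*\|_2\le a_0+O(\varepsilon')$.

**Risk.** Since $m=f_*+\xi$,
$$\Delta(\Pi m)=\|(I-\Pi)m\|_2^2-\|\xi\|_2^2=-\|\Pi\xi\|_2^2+2\langle\xi,(I-\Pi)f_*\rangle+\|(I-\Pi)f_*\|_2^2.$$
The range of $\Pi$ contains the linear functions, and $2\mathbb E[yx]-w_*=2\mathbb E[\xi x]$. So $\delta\le2\|\Pi\xi\|_2+\varepsilon'$. Using $\Delta(\hat f)=\Delta(\Pi m)+\|\hat f-\Pi m\|_2^2$, we get
$$\Delta(\hat f)\le-\delta^2/8+2\zeta a_0+2a_0^2+O(\varepsilon).$$
For $k_0$ large, (8) gives $2a_0^2\le\delta^2/16$. Therefore
$$\Delta(\hat f)\le-\delta^2/16+C\zeta k^{-3/4}\min\{\delta,\ \delta^{3/2}B^{-1/2}\}+O(\varepsilon).$$
Maximizing over $\delta$, separately for each term of the minimum, proves the theorem. $\square$

### C.2 Noise in a slab

Both lower bounds use features $x=(x_0,x')$, where $x'\sim\mathcal N(0,I_d)$ is independent of $x_0$, and labels
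$$y=\mathrm{ReLU}(x_0)+A\,b\,\mathbf 1\{|x_0|\le\tau\},\qquad b\in\{\pm1\},\quad 0<\tau\le1.\tag{9}$$
For $\beta=1$, take $x_0\sim\mathcal N(0,1)$. For $\beta<1$, take $x_0\sim\mathcal N(0,\Lambda^2)$, where $\Lambda=\tau$ with probability $\tau^\beta/2$ and $\Lambda=1$ otherwise. In both cases $p:=\Pr(|x_0|\le\tau)\asymp\tau^\beta$. Let $e_0=(1,0)$ and
$$V=\mathcal R(e_0)=A^2p\ge\mathrm{OPT}.$$

**Lemma C.1.** *If $V$ is below an absolute constant, then (9) is $\beta$-regular, whatever the conditional law of $b$.*

*Proof.* Symmetry, $I/2\preceq H\preceq I$, and (B) with $\alpha=12$ are immediate. For $\beta=1$, (C) was shown in Appendix A.1.

For $\beta<1$, condition on $\Lambda$. Whitening the resulting Gaussian multiplies angles by $O(1/\Lambda)$. So the conditional version of the matrix in (C) is at most $C\min\{1,\theta/\Lambda\}I$. Its average is at most $C(\theta+\tau^\beta\min\{1,\theta/\tau\})I\preceq C'\theta^\beta H$.

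The risk is continuous and coercive, so a minimizer exists. The triangle inequality gives $\|D\|_2\le2\sqrt V$ for $D=f_*-f_{e_0}$. Since $x^\top(w_*-e_0)=D(x)-D(-x)$, we have $\|w_*-e_0\|_H\le4\sqrt V$. Thus $1/2\le B\le2$ for small $V$. Finally,
$$\mathbb E[(y-f_*)^2(a^\top x)^2]\le2V|a|^2+32\alpha V\|a\|_H^2\le\|a\|_H^2.\qquad\square$$

In the *null case*, $b$ is uniform and independent of $x$, so every predictor has risk at least $V$. In all cases we may clip $\hat f-\mathrm{ReLU}(x_0)$ to $[-A,A]$. This does not increase the risk, and it bounds the loss by $4A^2$.

### C.3 Proof of Theorem 5.2

We use Corollary 3.2 of Bruna et al. (2021), in the normalization of Li et al. (2024):

> Let $v$ be a uniformly random unit vector. Consider samples $(x',\vartheta)$ with $x'\sim\mathcal N(0,I_d)$ and $\vartheta=2\sqrt d\,v^\top x'+\mathcal N(0,1/d)\bmod1$. A polynomial-time test that distinguishes them, with non-negligible advantage, from samples with $\vartheta$ uniform and independent of $x'$ yields a polynomial-time quantum algorithm for GapSVP within a polynomial factor.

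Given a sample, draw $b\in\{\pm1\}$ with conditional mean $-\cos(2\pi\vartheta)$, draw $x_0$, and form (9). Uniform $\vartheta$ gives the null case.

In the planted case, put $s=v^\top x'$ and $\omega=4\pi\sqrt d$. Repeated integration by parts gives
$$\mathbb E[b\,\mathrm{ReLU}(s)]=-e^{-2\pi^2/d}\int_0^\infty s\varphi(s)\cos(\omega s)\,ds=e^{-2\pi^2/d}\big(\varphi(0)\omega^{-2}+O(\omega^{-4})\big).$$
For large $d$ this is at least $\rho:=c_0/d$, where $c_0\in(0,1)$ is an absolute constant. Set
$$\delta=4\tau/\rho,\qquad A=2\delta/(p\rho).$$

Let $w=(1,\delta v)$ and $D=f_w-f_{e_0}$. Then $\|D\|_2\le\delta$. On the slab, $|D-\delta\,\mathrm{ReLU}(s)|\le2\tau=\delta\rho/2$. Hence
$$\mathrm{OPT}\le\mathcal R(w)=V-2A\,\mathbb E[bD\mathbf 1\{|x_0|\le\tau\}]+\|D\|_2^2\le V-Ap\delta\rho+\delta^2=V-\delta^2.$$
Moreover $V=64\tau^2/(p\rho^4)\asymp\tau^{2-\beta}/\rho^4$. Since $q\le2$, this gives $\delta^2\gtrsim\rho^6V^q$.

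Take $\tau=d^{-\ell}$ for a sufficiently large constant $\ell$. Then Lemma C.1 applies and $CV^{q+c}\le\delta^2/4$. Run the learner with $\varepsilon=\delta^2/4$. In the planted case its risk is at most $V-\delta^2/2$ with probability $2/3$. In the null case its risk is at least $V$.

Both $A$ and $1/\delta$ are polynomial in $d$. By Hoeffding's inequality, polynomially many fresh samples estimate the clipped predictor's risk to within $\delta^2/8$ with probability $0.99$. This distinguishes the two cases with constant advantage. $\square$

### C.4 Proof of Theorem 5.3

**A function with no low moments.** Let $\mathcal K\subset L^2(\mathcal N(0,I_2))$ be the closed span of $h_i(a)h_j(s)$ with $j\ge k$. For $l\ge2k$, the identity
$$h_l\Big(\frac{a+s}{\sqrt2}\Big)=2^{-l/2}\sum_{j=0}^l\binom lj^{1/2}h_{l-j}(a)h_j(s)$$
puts at least half of the squared norm of the left side in $\mathcal K$. By (7), the projection of $\mathrm{ReLU}(a+s)$ onto $\mathcal K$ has norm $\gtrsim k^{-3/4}$.

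A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So $\mathcal K$ is the closed span of products $\psi_1(a)\psi_2(s)$ in which both factors are bounded, $\psi_1$ has compact support, and $\psi_2$ is orthogonal to polynomials of degree below $k$. We can therefore choose a finite sum $g$ of such products, supported on $|a|\le L$, with
$$\|g\|_2=1,\qquad \rho:=\mathbb E[g(a,s)\,\mathrm{ReLU}(a+s)]\gtrsim k^{-3/4}.$$
Both $g$ and $L$ depend only on $k$.

**The instances.** For $\delta\le1$ and a unit vector $v$, define
$$g_v(x)=\frac1\rho\,g(x_0/\delta,\,v^\top x')\,\frac{\varphi(x_0/\delta)}{\varphi(x_0)}.$$
The ratio of densities is at most one. Use (9) with Gaussian $x_0$, $\tau=L\delta$, $A=\|g\|_\infty/\rho$ and $\mathbb E[b\mid x]=g_v(x)/A$. Then $m=f_{e_0}+g_v$ and $\mathrm{OPT}\le V\le A^2L\delta$. By Lemma C.1, the instance is $1$-regular for $\delta\le\delta_k$.

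Let $w=(1,\delta v)$. Substituting $x_0=\delta a$ gives
$$\|g_v\|_2^2\le\delta/\rho^2,\qquad \langle g_v,f_w\rangle=\delta^2,\qquad \langle g_v,f_{e_0}\rangle=0.$$
Since $f_*$ is the closest neuron to $m$, it follows that
$$\zeta^2\le\|g_v\|_2^2\lesssim k^{3/2}\delta,\qquad \mathrm{OPT}\le\mathcal R(w)\le V-2\delta^2+\delta^2=V-\delta^2.$$

**Indistinguishability.** Any query can be written as $\psi_0(x)+b\psi(x)$ with $|\psi|\le1$. Its planted and null expectations differ by $\langle\psi,g_v/A\rangle$. The Hermite expansion of $g_v$ in $v^\top x'$ starts at degree $k$, so
$$|\langle g_v/A,g_{v'}/A\rangle|\le|v^\top v'|^k.$$
Let $v,v'$ be independent and uniform on the sphere. Bounding the operator norm of $\mathbb E_v[g_v\otimes g_v]/A^2$ by its Hilbert–Schmidt norm gives
$$\mathbb E_v\langle\psi,g_v/A\rangle^2\le\big(\mathbb E(v^\top v')^{2k}\big)^{1/2}\le(2k/d)^{k/2}.$$

Fix the learner's randomness and answer its queries with null expectations. Its queries and output are then independent of $v$. Add the clipped output's loss, divided by $4A^2$, as one more query. By Markov's inequality, the probability over $v$ that some answer is outside the tolerance is at most
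$$(d^{k/8}+1)\,d^{k/4}\,(2k/d)^{k/2}=o(1).$$
When all answers are valid, the planted risk is at least $V-4A^2d^{-k/8}$. For large $d$ this is at least $\mathrm{OPT}+\delta^2/2$. Averaging over the learner's randomness yields a fixed $v$ for which this happens with probability $1-o(1)$. The oracle returns the null expectation whenever that is valid, and the true expectation otherwise. $\square$

## Appendix D: GLM-tron versus SGD

### D.1 Proof of Theorem 6.1

Constants in this proof may depend on $r$. We may assume $\eta\le1$, since otherwise the claim is vacuous.

**A good sublevel set.** For $u\ne0$, put $\phi=\pi-\theta(u,u_*)$ and $e=u-u_*$. In a plane containing $u$ and $u_*$, both neurons are active on a sector of opening $\phi$. On this sector each unit linear form is at most $\phi$ times the length of the projection of $z$. Hence $\mathbb E[f_uf_*]\le2\phi^2|u|$.

The density lower bound in Appendix A.1 gives an absolute $c_1>0$ such that
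$$\|f_u\|_2^2\ge c_1|u|^2,\qquad \mathbb E[\chi_u\chi_*(e^\top z)^2]\ge c_1\phi^3|e|^2,\qquad \mathbb E[f_uf_*]\ge c_1|u|\ \text{ if }\phi\ge\pi/2.$$
We also have
$$\mathcal R(0)-\mathcal R(u)=2\,\mathbb E[(f_*+\xi)f_u]-\|f_u\|_2^2.$$
Take $r_0=c_1/2$ and $\zeta\le c_1/2$. Then $\mathcal R(0)-\mathcal R(u_0)\ge c_1r-r^2\ge2a$, where $a=c_1r/4$.

Let $\Omega=\{u:\mathcal R(u)\le\mathcal R(0)-a\}$. For $u\in\Omega$,
$$a\le2|u|(2\phi^2+\zeta)-c_1|u|^2\le(2\phi^2+\zeta)^2/c_1.$$
So for small enough $\zeta$, we have $|u|\asymp1$ and $\phi\gtrsim1$ on $\Omega$.

By monotonicity, $(f_u-f_*)\chi_u\,e^\top z\ge\chi_u\chi_*(e^\top z)^2$ almost surely. Lemma 4.1, (C) and (1) therefore give, for $u\in\Omega$,
$$G(u)^\top e\ge c_1\phi^3|e|^2-\mathbb E[\xi(\chi_u-\chi_*)e^\top z]\ge c|e|^2-C\zeta|e|^{3/2}\ge\tfrac c2|e|^2-C'\zeta^4.\tag{10}$$

**Staying in the set.** Write $u_{t+1}=u_t+d_t$, where $d_t=-\gamma Hg_{t+1}$. Let $T$ be the first time with $u_T\notin\Omega$, and let $E=\{T\ge N\}$. For $t<T$, given the past,
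$$\mathbb Eg_{t+1}=G(u_t),\qquad \mathbb Eg_{t+1}g_{t+1}^\top\preceq C(1+\sigma^2)I,\qquad \mathbb E|d_t|^2\lesssim\eta^2.$$
By (2) and (3),
$$\mathcal R(u_{t+1})-\mathcal R(u_t)\le2G(u_t)^\top d_t+C(|d_t|^2+|d_t|^{3/2}).$$
The first term has conditional mean $-2\gamma G(u_t)^\top HG(u_t)\le0$. Its conditional variance is $O(\eta^2)$, because $|G(u_t)|\lesssim1$. The second term has conditional mean $O(\eta^{3/2})$.

Leaving $\Omega$ requires a total increase of more than $a$. Apply Doob's inequality to the stopped martingale formed by the centered first terms, and Markov's inequality to the stopped sum of the second terms. This gives
$$\Pr(E^c)\lesssim N\eta^2+N\eta^{3/2}\lesssim N\eta^{3/2}.$$

**Convergence.** In the original coordinates, $w_{t+1}=w_t-\gamma H^{1/2}g_{t+1}$. For $t<T$, (10) gives
$$\mathbb E\big[|w_{t+1}-w_*|^2\mid\text{past}\big]\le|w_t-w_*|^2-c\gamma|u_t-u_*|^2+C\gamma\zeta^4+C\gamma^2(1+\sigma^2)\operatorname{tr}H.$$
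Summing over $t<\min\{T,N\}$,
$$\frac1N\sum_{t<N}\mathbb E\big[|u_t-u_*|^2\mathbf 1\{t<T\}\big]\lesssim\zeta^4+\frac{|w_0-w_*|^2}{\gamma N}+\gamma(1+\sigma^2)\operatorname{tr}H.$$
By Jensen's inequality, the left side is at least $\mathbb E[\|\bar w-w_*\|_H^2\mathbf 1_E]$. Lemma 4.1 completes the proof. $\square$

### D.2 Proof of Proposition 6.2

Write $y=(1-\kappa)\mathrm{ReLU}(x_1)+\kappa|x_1|$. For a unit vector $v$, Cauchy–Schwarz and symmetry give $\mathbb E[yf_v]\le1/2$, with equality only at $v=e_1$. Since
$$\mathcal R(sv)=\mathbb Ey^2-2s\,\mathbb E[yf_v]+s^2/2\qquad(s\ge0),$$
we obtain $w_*=e_1$ and $\mathrm{OPT}=\kappa^2/2$.

For GLM-tron, $g_t=(f_{w_{t-1}}(x_t)-y_t)x_t$ has conditional mean $(w_{t-1}-u^\circ)/2$, where $u^\circ=2\mathbb E[yx]=(1-\kappa)e_1$. The other conditions of Lemma B.1 hold as before, with $\alpha=3$ and $\sigma^2=3$. Thus $\bar w=se_1+Z$, with $0\le s\le1-\kappa$ and $\mathbb E|Z|^2\lesssim d/n$. Finally,
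$$\mathcal R(se_1)=\frac{(1-s)^2+\kappa^2}2\ge\kappa^2,$$
and $\sqrt{\mathcal R}$ is $1$-Lipschitz. Hence
$$\mathbb E\,\mathcal R(\bar w)\ge\kappa^2-2\kappa\,\mathbb E|Z|\ge2\,\mathrm{OPT}-O\big(\sqrt{d/n}\big).\qquad\square$$
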